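# The exact size of Wronskian rank tests for parameter redundancy in holomorphic MIMO models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Hu and Cournède test a single-input-single-output model with $p$ parameters for redundancy by one $p\times p$ Wronskian, and ask for an extension to multiple inputs and outputs. This paper determines how small such an extension can be. We consider lists of linear differential operators in the inputs, fixed in advance, that detect local redundancy in every complex-analytic model through the rank of one matrix. For $n$ inputs and $m$ outputs, the least number of operators is $mp$ if $n=1$ and exactly $(m+1)p-1$ for every $n\ge2$. First, differentiation along a generic family of curves gives a test of the latter size, which is also valid for real-analytic models. Second, an intersection number computed modulo a large prime shows that no shorter list works for all complex-analytic models, whatever its orders and holomorphic coefficients. An example shows that the minimum can be smaller if only real models are admitted.

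*Keywords:* Identifiability; Parameter redundancy; Derivative functional vector; Generalized Wronskian; Lower bound

## 1. Introduction

A physically meaningful parameter cannot be estimated when a change in its value can be offset by the other parameters. It is therefore useful to detect redundancy from the formula of a model, before any data are collected. For a single-input-single-output (SISO) model $y=f(x,\theta)$ with $p$ parameters, Yang, Hu and Cournède [22, Theorem 3] use the determinant

$$\det\left(\frac{\partial^k}{\partial x^k}\frac{\partial f}{\partial\theta_j}\right)_{0\le k<p,\ 1\le j\le p}.\tag{1}$$

Three features make this criterion attractive:

- *Universality*: the same operators serve for every analytic model, and no sample points have to be chosen.
- *Reparameterization*: for a redundant model, the rows themselves supply new local parameters (Proposition 1 below).
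- *Economy*: there are only as many rows as parameters.

The first open direction in [22] is to extend the approach to multiple-input-multiple-output (MIMO) models. Generalized Wronskians retain the first two features but lose the third. With one output and two inputs they need about $p\ln p$ rows. With ten inputs and sixteen parameters they need 2056.

This paper concerns how much of that loss is unavoidable. Let $N(n,m,p)$ be the least number of linear differential operators in $n$ inputs that form a rank test for all holomorphic models with $m$ outputs and $p$ parameters (Definition 2). We prove that

$$N(n,m,p)=\begin{cases}mp,&n=1,\\ (m+1)p-1,&n\ge2.\end{cases}\tag{2}$$

Thus the second input costs exactly $p-1$ rows, and further inputs cost none. In the example above, 31 rows suffice and 30 do not. The case $n=1$ is elementary. To our knowledge, both bounds for $n\ge2$ are new.

The two bounds have different scopes. The upper bound is constructive and also applies to real-analytic models. The lower bound covers operators of any order with arbitrary holomorphic coefficients, but it is nonconstructive and needs complex models.

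Section 2 introduces the models and the tests. Section 3 reviews existing methods. Section 4 constructs the short test, Section 5 proves that it is optimal, and Section 6 concludes.

## 2. MIMO models and rank tests

A model is a holomorphic map $f:U\times\Theta\to\mathbb C^m$, where $U\subset\mathbb C^n$ and $\Theta\subset\mathbb C^p$ are domains. After complexification this includes, locally, the generalized constraint neural networks of [22] with analytic sub-models and coupling. The *derivative functional vector* (DFV) consists of the functions $g_j=\partial f/\partial\theta_j$. We write $g_{js}$ for the $s$th output of $g_j$, and $\partial_i=\partial/\partial x_i$.

**Definition 1** (*Local parameter redundancy*). The *rank* $\rho$ of a model is the maximum over $\theta$ of the dimension of the $\mathbb C$-span of $g_1(\cdot,\theta),\dots,g_p(\cdot,\theta)$. The model is *locally parameter redundant* if $\rho<p$.

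**Definition 2** (*Rank test*). A *row* is an operator
$$(u_1,\dots,u_m)\mapsto\sum_{\alpha,s}c_{\alpha s}(x)\,\partial^\alpha u_s,$$
where the sum is finite and the coefficients are holomorphic on a domain $U_0\subset\mathbb C^n$. Rows $L_0,\dots,L_{N-1}$ form a *rank test* if, for every subdomain $U\subset U_0$ and all linearly independent holomorphic $g_1,\dots,g_p:U\to\mathbb C^m$, the matrix
$$H=(L_kg_j)_{0\le k<N,\ 1\le j\le p}$$
has rank $p$ at some point of $U$. The least possible $N$, over all $U_0$, is $N(n,m,p)$.

A list that is not a rank test wrongly declares some identifiable linear model $\sum_j\theta_jg_j(x)$ redundant. A rank test gives the right answer for every model.

**Proposition 1.** *For a rank test and a model with $U\subset U_0$, the maximal rank of $H(x,\theta)$ is $\rho$. Suppose that $\rho$ rows, indexed by $I$, are independent at $(x_0,\theta_0)$. Then near $\theta_0$ the model depends on $\theta$ only through $\beta_k=(L_kf)(x_0,\theta)$, $k\in I$.*

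**Proof.** An independent family of at most $p$ functions extends to one of $p$ functions, so its columns are independent at some point. This gives the first claim. Near $\theta_0$, the kernel of the Jacobian of $\beta$ has dimension $p-\rho$. It contains the space of linear relations among the $g_j(\cdot,\theta)$, whose dimension is at least $p-\rho$. The two spaces therefore coincide, and $f$ is constant along the local fibres of the submersion $\beta$. □

**Remark 1.** As in Eq. (1), the rows are fixed before the model is given, act at a single point, and contain no auxiliary variables. Other procedures can use $p$ rows: for instance, one can evaluate the DFV at $p$ independent symbolic or random points. Our lower bound does not concern these, and we make no claim about running time.

## 3. Wronskian criteria: basic facts and existing methods

Catchpole and Morgan [6] characterized redundancy by the symbolic rank of a derivative matrix. Yang et al. [22, Theorem 4] replaced this by linear dependence of the DFV, and Ran and Hu [18,19] extended that criterion to MIMO models. These results reduce redundancy to a linear dependence among functions. Wronskian criteria decide such a dependence, and rest on the following classical facts.

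**Lemma 1.** *Let $K$ be a field with commuting derivations $\partial_i$, let $\nabla_i=\partial_i+B_i$ be commuting operators on $K^p$ with $B_i\in K^{p\times p}$, and let $v_1,\dots,v_m\in K^p$.*

(i) *The vectors $\nabla^\alpha v_s$ with $|\alpha|<p$ span the same space as all the $\nabla^\alpha v_s$.*

(ii) *A subspace of $K^p$ that is stable under all $\partial_i$ has a basis of constant vectors.*

**Proof.** (i) The spans over $|\alpha|\le j$ grow strictly with $j$ until they become stable under all $\nabla_i$. (ii) Take the reduced echelon basis. A derivative of a basis vector lies in the subspace and vanishes in all pivot positions, so it is zero. □

Take $B_i=0$ and $v_s=(g_{1s},\dots,g_{ps})^{\mathrm T}$. The lemma shows that the partial derivatives of order less than $p$ of all outputs form a rank test. In particular,

$$N(1,m,p)\le mp.\tag{3}$$

We call the $p\times p$ minors of this test *generalized Wronskians*. For $m=1$ the criterion goes back to Ostrowski and Roth [20]; see [4].

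Walker [21] identified the least sufficient subcollection of generalized Wronskians for $m=1$: those whose sets of multi-indices are downward closed. Related results are due to Etesse [7] and, in polynomial identity testing, to Forbes et al. [8,9]. The resulting rows are the $\partial^\alpha$ with

$$\prod_{i=1}^n(\alpha_i+1)\le p.\tag{4}$$

A test made of partial derivatives cannot omit any of these. Indeed, the span of the monomials dividing $x^\alpha$ contains $(x-x_0)^\alpha$ for every $x_0$, and only $\partial^\alpha$ is nonzero on this function at $x_0$. For $n=2$, Eq. (4) has $\sum_{k\le p}\lfloor p/k\rfloor\sim p\ln p$ solutions.

However, the existing methods do not determine $N(n,m,p)$:

(i) Walker's minimality concerns pure partial derivatives only.

(ii) For $m=1$, a test with constant coefficients, applied to exponentials, gives a $p$-regular map $\mathbb C^n\to\mathbb C^N$. Topological lower bounds for such maps are known [3]; see also [5]. These bounds grow with $n$, so by Theorem 1 they cannot hold in general for variable coefficients.

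(iii) Bhardwaj et al. [2] use the Wronskian of a single derivation with variable coefficients, but they work with polynomials and an auxiliary variable.

## 4. A rank test along generic curves

In this section $N=(m+1)p-1$ and $\delta=nN^2$. Choose polynomials
$$a_{ik}(x)\quad(1\le i\le n,\ 1\le k<N),\qquad b_{sk}(x)\quad(1\le s\le m,\ 0\le k<N)$$
of degree $\delta$. We require the coefficients of all monomials of degree at most $\delta$, in all these polynomials together, to be algebraically independent over $\mathbb Q$. Almost every real choice has this property. Put $a_i=\sum_ka_{ik}t^k$ and $b_s=\sum_kb_{sk}t^k$, and define

$$L_ku=[t^k]\sum_{s=1}^m b_s(x,t)\,u_s\bigl(x+a(x,t)\bigr),\qquad 0\le k<N.\tag{5}$$

Here $[t^k]$ extracts a Taylor coefficient.

**Theorem 1** (*A short test for MIMO models*). *The $(m+1)p-1$ rows in Eq.* (5) *form a rank test on $\mathbb C^n$.*

A failure of the test is a relation $\sum_j\lambda_j(x)L_kg_j=0$ for all $k$. This is a system of $N$ equations in $(m+1)p$ functions, two of which can be normalized to $1$. We eliminate the remaining $N-1$ unknowns to obtain a relation among the generic polynomials. Dimension counts of this kind are familiar from [12, §2.3.8]. The main work is to show that the relation is not trivial.

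Let $K$ be the field of meromorphic functions on a domain $U$, and let $\mathcal D=K[\partial_1,\dots,\partial_n]$ be its ring of differential operators. Put
$$S=\sum_\alpha\frac{a^\alpha}{\alpha!}\partial^\alpha\in\mathcal D[[t]],\qquad \sigma(g)=\sum_\alpha\frac{a^\alpha}{\alpha!}\partial^\alpha g\in K[[t]].$$
Then $\sigma$ is a $\mathbb C$-algebra homomorphism, $\sigma(g)\equiv g \pmod t$, and $S\circ g=\sigma(g)S$. We write $\operatorname{val}$ for the order of vanishing in $t$.

We linearize with Kähler differentials, as in [13]. The space $\Omega_{K/\mathbb Q}$ is a left $\mathcal D$-module in which $\partial_i(\mathrm dg)=\mathrm d(\partial_ig)$. Let $\mathcal C$ be the set of the polynomials $a_{ik},b_{sk}$. Evaluation at $x=0$ shows that the polynomials $\partial^\alpha c$, for $c\in\mathcal C$ and $|\alpha|\le\delta$, are algebraically independent over $\mathbb Q$. Hence the corresponding elements $\partial^\alpha\mathrm dc$ are linearly independent over $K$.

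**Lemma 2** (*Elimination*). *Let $J<N'\le N$, and suppose that*
$$\sum_{j=1}^JP_{kj}\,\omega_j+\sum_{c\in\mathcal C}R_{kc}\,\mathrm dc=0,\qquad0\le k<N',$$
*where $\omega_j\in\Omega_{K/\mathbb Q}$, $R_{kc}\in K$, and the $P_{kj}\in\mathcal D$ have order at most $N$. Then some nonzero row vector $Q\in\mathcal D^{N'}$ satisfies $QP=0$ and $QR=0$, the products being taken in $\mathcal D$.*

**Proof.** On vectors $Q$ of order at most $\delta$, the map $Q\mapsto QP$ is left $K$-linear. Its source has dimension $N'\binom{\delta+n}{n}$. Its image has dimension at most
$$(N'-1)\binom{\delta+N+n}{n}\le(N'-1)\,e^{nN/\delta}\binom{\delta+n}{n}<N'\binom{\delta+n}{n},$$
because $nN/\delta\le1/N'$. Take $Q\ne0$ in the kernel. Then $\sum_c(QR)_c\,\mathrm dc=0$ with operators $(QR)_c$ of order at most $\delta$, so $QR=0$. □

We say that $Q$ *annihilates* $Z\in\mathcal D[[t]]$ if $\sum_kQ_k\circ[t^k]Z=0$ in $\mathcal D$. The series annihilated by $Q$ form a right $\mathcal D$-module. Let $(\mathrm V_q)$ denote the following statement:

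> If $1\le r\le q$ and $\sum_{j=1}^r\lambda_j\otimes g_j\ne0$ in $K\otimes_{\mathbb C}K$, then $\operatorname{val}\sum_{j=1}^r\lambda_j\sigma(g_j)\le2r-2$.

**Lemma 3** (*Nontriviality*). *Let $1\le q<p$ and assume $(\mathrm V_q)$. Let $\lambda_1,\dots,\lambda_q$ and $g_1,\dots,g_q$ be two $\mathbb C$-independent families in $K$. If $Q=(Q_0,\dots,Q_{2q-1})$ annihilates every $\sigma(g_j)$ and every $\lambda_jS$, then $Q=0$.*

**Proof.** For $0\le i<q$ consider
$$\mathcal U_i=\Bigl\{\sum_{j\le i+1}c_j\sigma(g_j):c_j\in K\Bigr\},\qquad \mathcal W_i=\Bigl\{\sum_{j\le i+1}\lambda_j\sigma(c_j):c_j\in K\Bigr\}.$$
By $(\mathrm V_q)$, these are vector spaces of dimension $i+1$, over $K$ and $\sigma(K)$ respectively, and their nonzero elements have valuation at most $2i$. Cancelling leading terms shows that exactly $i+1$ valuations occur in each. Hence the valuations $e_0<\dots<e_{q-1}$ occurring in $\mathcal U_{q-1}$ and $l_0<\dots<l_{q-1}$ occurring in $\mathcal W_{q-1}$ satisfy
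$$e_i\le2i,\qquad l_i\le2i.$$
Right multiplication by the $c_j$ shows that $Q$ annihilates every $u\in\mathcal U_{q-1}$, and $wS$ for every $w\in\mathcal W_{q-1}$.

Suppose $Q\ne0$. Let $\mu=\max_k(k+\operatorname{ord}Q_k)$, and let $\hat Q_k\in K[\xi_1,\dots,\xi_n]$ be the symbol of $Q_k$ in order $\mu-k$. Some $\hat Q_k$ is nonzero.

Take $u$ of valuation $e_i$. The terms of order $\mu-e_i$ in its annihilation equation give $\hat Q_{e_i}=0$.

The operator $[t^k]S$ has order $k$ and symbol $\tau^k/k!$, where $\tau=\sum_ia_{i1}\xi_i\neq0$. Take $w$ of valuation $l_j$. The terms of order $\mu-l_j$ in the equation for $wS$ give $\sum_{k\ge l_j}\hat Q_k\tau^{k-l_j}/(k-l_j)!=0$, that is,

$$\sum_k\binom{k}{l_j}\frac{\hat Q_k\tau^k}{k!}=0,\qquad0\le j<q.\tag{6}$$

Let $k_0<\dots<k_{q-1}$ be the elements of $\{0,\dots,2q-1\}$ other than the $e_i$. The interval $[0,2i]$ contains $e_0,\dots,e_i$, so $k_i>2i\ge l_i$. For increasing sequences of nonnegative integers with $k_i\ge l_i$, the determinant $\det\binom{k_i}{l_j}$ is positive [11, Corollary 2]. So Eq. (6) forces all $\hat Q_{k_i}=0$, a contradiction. □

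**Proposition 2.** *Statement $(\mathrm V_p)$ holds.*

**Proof.** Statement $(\mathrm V_1)$ is clear. Let $2\le r\le p$ and assume $(\mathrm V_{r-1})$. Suppose that a nonzero tensor gives
$$F=\sum_{j\le r}\lambda_j\sigma(g_j),\qquad\operatorname{val}F\ge2r-1.$$
The tensor cannot be written with fewer terms, so both families are independent. Dividing $F$ by the unit $\lambda_r\sigma(g_r)$, we may assume $\lambda_r=g_r=1$.

Put $F_i=\sum_{j<r}\lambda_j\sigma(\partial_ig_j)$. Taking differentials coefficientwise gives

$$\mathrm dF=\sum_{j<r}\sigma(g_j)\,\mathrm d\lambda_j+\sum_{j<r}\lambda_jS\,\mathrm dg_j+\sum_{i,k}t^kF_i\,\mathrm da_{ik}.\tag{7}$$

The first $2r-1$ coefficients vanish. Lemma 2, with $J=2r-2$, gives a nonzero $Q=(Q_0,\dots,Q_{2r-2})$ that annihilates $\sigma(g_j)$ and $\lambda_jS$ for $j<r$, and $t^kF_i$ for $1\le k<N$.

Since $g_1$ is not constant, $\partial_ig_1\ne0$ for some $i$. For this $i$, $(\mathrm V_{r-1})$ gives $\operatorname{val}F_i\le2r-4$. Hence some $t^kF_i$ with $2\le k\le2r-2$ has valuation exactly $2r-2$, and so $Q_{2r-2}=0$. Lemma 3 with $q=r-1$ now gives $Q=0$, a contradiction. □

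**Proof of Theorem 1.** Suppose that $g_1,\dots,g_p$ are independent and $H$ has rank less than $p$ throughout $U$. Then there is a nonzero $\lambda\in K^p$ with
$$\sum_sb_sF^{(s)}\equiv0\pmod{t^N},\qquad F^{(s)}=\sum_j\lambda_j\sigma(g_{js}).$$
The tensor $\sum_j\lambda_j\otimes g_j$ is nonzero, so $\nu=\min_s\operatorname{val}F^{(s)}$ is finite by Proposition 2. Say the minimum is attained at $s=1$.

Rewrite the tensor with at most $p$ terms and independent $\lambda_j$. After a constant change of basis, $g_{11},\dots,g_{r1}$ are independent and $g_{j1}=0$ for $j>r$. Proposition 2 gives $\nu\le2r-2<N$. Divide all $\lambda_j$ by $\lambda_r$ and all $g_{js}$ by $g_{r1}$. This multiplies every $F^{(s)}$ by the same unit, so we may assume $\lambda_r=g_{r1}=1$.

Take differentials of the $N$ equations
$$[t^k]F^{(1)}=0\quad(0\le k<\nu),\qquad[t^k]\sum_sb_sF^{(s)}=0\quad(\nu\le k<N).$$
At most $N-1$ of the differentials $\mathrm d\lambda_j,\mathrm dg_{js}$ remain, so Lemma 2 supplies a nonzero $Q$.

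The column of $\mathrm db_{1k}$ is the coefficient vector of $t^kF^{(1)}$, which has valuation $\nu+k$. Taking $k=N-1-\nu,\dots,0$ in turn gives $Q_{N-1}=\dots=Q_\nu=0$. If $\nu=0$, this is already a contradiction.

Otherwise $r\ge2$, and the first $\nu$ relations are those of Eq. (7) for $F^{(1)}$. So $(Q_0,\dots,Q_{2r-3})$ annihilates $\sigma(g_{j1})$ and $\lambda_jS$ for $j<r$. Lemma 3 gives $Q=0$, again a contradiction. □

If the coefficients are chosen real, Theorem 1 applies to real-analytic models by complexification.

**Example 1.** For $n=10$, $m=1$ and $p=16$, Eq. (4) has 2056 solutions. The test in Eq. (5) has 31 rows.

**Example 2.** For $m=1$ and $p=2$, the setting of the pairwise examination in [22, Lemma 1], a simpler test with three rows is
$$1,\qquad\partial_1,\qquad\partial_2+x_1\partial_3+\dots+x_1^{n-2}\partial_n.$$
If $g_1\ne0$ and the rank is everywhere at most one, both vector fields kill $u=g_2/g_1$. Then $u$ is locally independent of $x_1$. Comparing powers of $x_1$ gives $\partial_iu=0$ for all $i$, so $g_1$ and $g_2$ are dependent.

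## 5. A lower bound for arbitrary rank tests

We begin with the bound that linear algebra provides.

**Proposition 3.** *Every rank test has at least $mp$ rows.*

**Proof.** Suppose $N<mp$. The equations $\sum_jx_1^{j-1}L_kg_j=0$ are given by an $N\times mp$ matrix $P$ of operators. Counting dimensions as in Lemma 2, now for right vector spaces and large order, gives a nonzero column $P'$ of operators with $PP'=0$. Apply $P'$ to a polynomial that it does not kill. This gives a solution $g_1,\dots,g_p$, not all zero, on a subdomain.

Expand the $g_j$ in a basis $(g'_i)$ of their span. We obtain $\sum_i\lambda_iL_kg_i'=0$ for all $k$, with polynomials $\lambda_i$ that are not all zero. The test therefore fails on any independent family of $p$ functions extending $(g'_i)$. □

**Theorem 2** (*Optimality for holomorphic models*). *If $n\ge2$, every rank test has at least $(m+1)p-1$ rows.*

To gain $p-1$ rows over Proposition 3 we must let the multipliers $\lambda_j$ vary. The equations then become nonlinear, and counting unknowns proves nothing: the same count would give a false result for $n=1$.

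We pass instead to a large prime characteristic $\ell$, where rational functions form a finite-dimensional space over the constants. Such reductions of differential operators are used, for example, in [1,14]. The use of points of degree prime to $\ell$ follows the theory of forms over special fields [17]. The parameter space in Lemma 5 and its residue formula are variants of those for flags of sheaves on a surface [15]; we derive what we need.

Let $y_{js}$ be differential indeterminates. For a given list of rows, let $\mathcal I$ be the ideal of differential polynomials generated by the $p\times p$ minors of $(L_ky_j)$ and all their derivatives. The letter $W$ denotes any generalized Wronskian of the $y_j$, as defined in Section 3. Write $\Bbbk=\overline{\mathbb F}_\ell$.

**Lemma 4** (*Reduction modulo $\ell$*). *Suppose that a rank test with $N$ rows exists. Then there are integers $c\ge0$ and $e\ge1$ with the following property. For every sufficiently large prime $\ell$, there are $N$ rows in variables $z_1,\dots,z_n$, with coefficients in $\Bbbk[z,\varepsilon]$, such that*

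$$\varepsilon^cW^e\in\mathcal I+(\varepsilon^{c+1})\quad\text{for every }W\tag{8}$$

*in the ring of differential polynomials over $\Bbbk[z,\varepsilon]$. Here $\varepsilon$ is a constant for the derivations.*

**Proof.** Let $K_0$ be the field of meromorphic functions on $U_0$. Ritt's theorem of zeroes [16, Theorem 2] states that a nonzero, differentially finitely generated $K_0$-algebra has a differential $K_0$-homomorphism to the meromorphic functions on some subdomain.

If no power of $W$ lay in $\mathcal I$, we could apply this to $(K_0\{y\}/\mathcal I)[1/W]$. After shrinking the subdomain, we would obtain holomorphic $g_j$ with $W(g)\ne0$ and all $p\times p$ minors of $H$ equal to zero. These $g_j$ would be independent, contradicting Definition 2. So there is an $e$ with $W^e\in\mathcal I$ for each of the finitely many $W$.

Choose a point where all coefficients in these membership identities are holomorphic, and move it to the origin. Substitute $x=\varepsilon z$ and $\partial/\partial x_i=\varepsilon^{-1}\partial/\partial z_i$. Each $W$ is multiplied by a power of $\varepsilon$. Multiplying the rows and the identities by suitable powers of $\varepsilon$ gives $\varepsilon^cW^e\in\mathcal I$ over $\mathbb C[z][[\varepsilon]]$.

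Now truncate the rows and the identities modulo $\varepsilon^{c+1}$. Only finitely many complex numbers remain. The ring they generate has a homomorphism to $\overline{\mathbb F}_\ell$ for all but finitely many $\ell$, and applying it gives Eq. (8). □

From now on $n\ge2$, $N=(m+1)p-2$ and $\partial_i=\partial/\partial z_i$. Put
$$E=\Bbbk(z_1,\dots,z_n),\qquad\kappa=\Bbbk(z_1^\ell,\dots,z_n^\ell),\qquad M=[E:\kappa]=\ell^n.$$
The monomials $z^\alpha$ with $0\le\alpha_i<\ell$ form a $\kappa$-basis of $E$, and the $\partial_i$ are $\kappa$-linear. Given constant $p\times p$ matrices $A_1,A_2$, put $A_i=0$ for $i>2$ and

$$\nabla_i=\partial_i+z_i^{\ell-1}A_i.\tag{9}$$

For a row $L$ and $p$-vectors $v_1,\dots,v_m$, write
$$L(\nabla)v=\sum_{\alpha,s}c_{\alpha s}\nabla_1^{\alpha_1}\cdots\nabla_n^{\alpha_n}v_s.$$
Finally, let $\Gamma$ be the number of sequences of nonnegative integers $(d_1,\dots,d_p)$ with

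$$d_1+\dots+d_p=mp-1,\qquad d_1+\dots+d_j\le mj-1\quad(1\le j<p).\tag{10}$$

This number does not depend on $\ell$. It is positive, since $(0,\dots,0,mp-1)$ qualifies.

**Lemma 5** (*A solution of degree prime to $\ell$*). *Let $\ell>\Gamma$, and let $L_0,\dots,L_{N-1}$ be any rows with coefficients in $\Bbbk[z,\varepsilon]$. There is a finite extension of $\kappa((\varepsilon))$ of degree prime to $\ell$, with valuation ring $\mathfrak o$ and maximal ideal $\mathfrak m$, such that for $R=\mathfrak o\otimes_\kappa E$ there exist*

(a) *commuting matrices $A_1,A_2\in\mathfrak o^{p\times p}$ with $A_1^p=A_2^p=0$;*

(b) *vectors $v_1,\dots,v_m\in R^p$ whose coefficients in the basis $(z^\alpha)$ generate $\mathfrak o^p$ as an $\mathfrak o[A_1,A_2]$-module;*

(c) *a vector $\lambda\in R^p\setminus\mathfrak mR^p$ with $\lambda^{\mathrm T}L_k(\nabla)v=0$ for all $k$.*

**Proof.** (i) *The parameter space.* Let $V=\operatorname{Hom}_\kappa(E^m,\kappa)$, of dimension $r=mM$. We construct smooth projective $\kappa$-varieties $X_j$, each with a vector bundle $T_j$ of rank $j$ and a surjection
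$$\pi_j:V\oplus T_j\oplus T_j\to T_j.$$
Pullbacks are omitted from the notation. Start with $X_0=\operatorname{Spec}\kappa$ and $T_0=0$.

Let $X_{j+1}\to X_j$ be the projective bundle of rank-one quotients $\ker\pi_j\to\mathcal L_{j+1}$. Let $T_{j+1}$ be the quotient of $V\oplus T_j\oplus T_j$ by the kernel of this map. There is an exact sequence
$$0\to\mathcal L_{j+1}\to T_{j+1}\to T_j\to0.$$
Define $\pi_{j+1}$ as the composite $V\oplus T_{j+1}^{\oplus2}\to V\oplus T_j^{\oplus2}\to T_{j+1}$.

On $X=X_p$ write $T=T_p$ and $\pi_p=(v,A_1,A_2)$. The map $v:V\to T$ is the same as $m$ sections $v_s$ of $T\otimes_\kappa E$. Let $T^j=\ker(T\to T_j)$, with $T^j=0$ for $j\ge p$. The $\pi_j$ are compatible with the projections, and the endomorphism of $T_{j+1}$ induced by $A_i$ factors through $T_j$. Hence $A_iT^j\subset T^{j+1}$, and all words of length $p$ in $A_1,A_2$ vanish. Iterating the identity $T=v(V)+A_1T+A_2T$ shows that $v(V)$ generates $T$ under $A_1,A_2$.

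The commutator $[A_1,A_2]$ is a section of the bundle $\mathcal B$ of endomorphisms that send each $T^j$ into $T^{j+2}$. This bundle has a filtration with quotients $\operatorname{Hom}(\mathcal L_j,\mathcal L_i)$ for $i\ge j+2$. With $\zeta_j=c_1(\mathcal L_j)$, we obtain
$$c_{\rm top}(\mathcal B)=\prod_{i\ge j+2}(\zeta_i-\zeta_j),\qquad\dim X=\sum_{j=0}^{p-1}(r+j-1)=rp-1+\operatorname{rank}\mathcal B.$$

Let $Y\to X$ be the projective bundle of lines in $T^\vee\otimes_\kappa E$. Denote its tautological inclusion by $\lambda:\mathcal O(-1)\to T^\vee\otimes_\kappa E$, and put $\eta=c_1(\mathcal O(1))$.

(ii) *An intersection number.* We claim that

$$\int_Yc_{\rm top}(\mathcal B)\,\eta^{NM}\cdot\eta^{M-1}\zeta_p^{M-1}\equiv\Gamma\pmod\ell.\tag{11}$$

We use the projective bundle formula [10, Chapter 3] in the following form. Let a bundle have Chern roots $\gamma_i$, and let $\zeta$ be the class of its universal rank-one quotient. Then a polynomial $\phi(\zeta)$ pushes forward to the coefficient of $\zeta^{-1}$ in $\phi(\zeta)/\prod_i(\zeta-\gamma_i)$, expanded in descending powers of $\zeta$.

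For $Y\to X$ the denominator is $\prod_j(\eta-\zeta_j)^M$. Modulo $\ell$ this equals $\prod_j(\eta^M-\zeta_j^M)$. Since $N+1-p=mp-1$, the class $\eta^{NM+M-1}$ pushes forward, modulo $\ell$, to

$$\sum_{d_1+\dots+d_p=mp-1}\zeta_1^{Md_1}\cdots\zeta_p^{Md_p}.\tag{12}$$

For $X_i\to X_{i-1}$ the denominator is $\zeta_i^r\prod_{j<i}(\zeta_i-\zeta_j)$, because $\ker\pi_{i-1}$ has the same rank and Chern classes as $V\oplus T_{i-1}$. Let $\zeta^w$ be a monomial of degree $rp-1$. Then $\int_Xc_{\rm top}(\mathcal B)\zeta^w$ is the coefficient of $(\zeta_1\cdots\zeta_p)^{-1}$ in
$$\frac{\zeta^w}{\prod_j\zeta_j^r\,\prod_{j<p}(\zeta_{j+1}-\zeta_j)}=\frac{\zeta^w}{\prod_j\zeta_j^r}\prod_{j<p}\ \sum_{i_j\ge0}\zeta_j^{\,i_j}\zeta_{j+1}^{-i_j-1}.$$
The only term that can contribute has $i_j=jr-1-(w_1+\dots+w_j)$. So the integral is $1$ if these numbers are nonnegative for all $j<p$, and $0$ otherwise. For a term of Eq. (12) multiplied by $\zeta_p^{M-1}$, this condition is exactly Eq. (10). This proves Eq. (11).

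(iii) *The solution.* Extend scalars to $\kappa[[\varepsilon]]$. The operators in Eq. (9) are $\mathcal O_Y$-linear endomorphisms of $T\otimes_\kappa E$. Pairing $L_k(\nabla)v$ with $\lambda$, using multiplication in $E$, gives a section of $\mathcal O(1)\otimes_\kappa E\cong\mathcal O(1)^{\oplus M}$. These $N$ sections and $[A_1,A_2]$ together form a section of $\mathcal B\oplus\mathcal O(1)^{\oplus NM}$.

Let $Z$ be its zero scheme over the field $\kappa((\varepsilon))$. Whatever the dimension of $Z$, the top Chern class of the bundle is represented by a cycle on $Z$ [10, Proposition 14.1]. By Eq. (11), $Z$ therefore carries a zero-cycle of degree prime to $\ell$. So $Z$ has a closed point of degree prime to $\ell$.

Let $\mathfrak o$ be the valuation ring of the residue field of this point. Since $Y$ is proper, the point extends to an $\mathfrak o$-point of $Y$. The section vanishes there too, because it takes values in a free $\mathfrak o$-module. Trivializing $T$ and $\mathcal O(1)$ over $\mathfrak o$ gives (a), (b) and (c). □

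The next lemma shows that this solution is nondegenerate.

**Lemma 6** (*Nondegeneracy*). *In Lemma 5, suppose also that $\ell\ge p$. Then $E'=R/\mathfrak mR$ is a field, and the reductions of the $\nabla^\alpha v_s$ with $|\alpha|<p$ span $E'^p$.*

**Proof.** Let $\kappa'=\mathfrak o/\mathfrak m$. In a finite extension of complete discretely valued fields, the residue degree divides the degree. So $[\kappa':\kappa]$ is prime to $\ell$, and $\kappa'/\kappa$ is separable. Since $E/\kappa$ is purely inseparable, $E'=\kappa'\otimes_\kappa E$ is a field. The basis $(z^\alpha)$ shows that its field of constants is $\kappa'$.

The $\nabla_i$ commute by (a). The relation $[\nabla_i,z_i]=1$ gives
$$z_i^\ell\nabla_i^\ell=\prod_{j=0}^{\ell-1}(z_i\nabla_i-j)=(z_i\nabla_i)^\ell-z_i\nabla_i.$$
Now $z_i\nabla_i=z_i\partial_i+z_i^\ell A_i$ is a sum of commuting operators, with $(z_i\partial_i)^\ell=z_i\partial_i$ and $A_i^\ell=0$. Hence
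$$\nabla_i^\ell=-A_i.$$

Let $\Sigma\subset E'^p$ be the span of the reductions of all $\nabla^\alpha v_s$. It is stable under the $\nabla_i$, hence under the $A_i$, and hence under the $\partial_i$. By Lemma 1(ii), $\Sigma=\Sigma_0\otimes_{\kappa'}E'$ with $\Sigma_0=\Sigma\cap\kappa'^p$. The space $\Sigma_0$ is stable under $A_1,A_2$ and contains all coefficients of the reduced $v_s$. By (b), $\Sigma_0=\kappa'^p$. Lemma 1(i) completes the proof. □

**Proof of Theorem 2.** Suppose that a shorter test exists. Adding zero rows, we may assume that it has $N=(m+1)p-2$ rows. Choose a prime $\ell>\max(\Gamma,p)$ for which Lemma 4 applies, and apply Lemma 5 to the rows it provides.

The ring $R$ is finite and free over $\mathfrak o$, and $R/\mathfrak mR$ is a field, so $R$ is local. Thus some entry of $\lambda$ is a unit. By (c), any $p$ of the vectors $L_k(\nabla)v$ have determinant zero.

To use Eq. (8), we turn the $\nabla_i$ into ordinary derivatives. Let $\Psi$ be a $p\times p$ matrix of indeterminates, and extend the derivations to $R[\Psi]$ by $\partial_i\Psi=z_i^{\ell-1}\Psi A_i$. They still commute, by (a), and
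$$\partial^\alpha(\Psi v_s)=\Psi\,\nabla^\alpha v_s.$$

Substitute $(y_{1s},\dots,y_{ps})^{\mathrm T}=\Psi v_s$. Each $p\times p$ minor of $(L_ky_j)$ becomes $\det\Psi$ times one of the zero determinants above. So all of $\mathcal I$ maps to zero. Since $\varepsilon$ is not a zero divisor, Eq. (8) gives $W^e\in\varepsilon R[\Psi]$ for every $W$.

Now set $\Psi$ equal to the identity matrix and reduce to the field $E'$. It follows that any $p$ of the vectors $\nabla^\alpha v_s$ with $|\alpha|<p$ are dependent over $E'$. This contradicts Lemma 6. □

**Corollary 1.** *For holomorphic models, $N(1,m,p)=mp$, and $N(n,m,p)=(m+1)p-1$ for all $n\ge2$.*

**Proof.** Combine Eq. (3) with Proposition 3, and Theorem 1 with Theorem 2. □

**Remark 2.** Define $N_{\mathbb R}(n,m,p)$ in the same way, with real-analytic rows and functions. Theorem 1 and the proof of Proposition 3 give
$$mp\le N_{\mathbb R}(n,m,p)\le(m+1)p-1.$$
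For $n,p\ge2$ we also have $N_{\mathbb R}(n,1,p)\ge p+1$, so no square test like Eq. (1) exists even for real models. To see this, take any $p$ rows and fix independent $g_1,\dots,g_{p-1}$. Then $\det H$ is a linear differential operator in $g_p$ that kills $g_1$. It is therefore zero or of positive order. In either case it has infinitely many independent solution germs at some point, by the Cauchy–Kovalevskaya theorem. One of them is independent of $g_1,\dots,g_{p-1}$.

**Example 3.** Let $n=2$, $m=1$, $p=3$, and consider the four rows
$$1,\qquad\partial_1,\qquad\partial_2,\qquad\Delta=\partial_1^2+\partial_2^2.$$
By Theorem 2 they must fail on some complex model. Indeed, they have rank two on $1,w,w^2$, where $w=x_1+\mathrm ix_2$.

They do not fail on any real model. Suppose that their rank on independent real-analytic $g_1,g_2,g_3$ is everywhere at most two. Multiplying all $g_j$ by a nonvanishing function preserves this rank, so locally we may take $g_1=1$. Near a point where $\operatorname{grad}g_2\ne0$, the first three rows force $g_3=\phi(g_2)$. The fourth then forces
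$$0=\Delta g_3-\phi'(g_2)\Delta g_2=\phi''(g_2)\,|\operatorname{grad}g_2|^2.$$
So $\phi$ is affine, a contradiction. With Remark 2, this gives $N_{\mathbb R}(2,1,3)=4$, whereas $N(2,1,3)=5$.

## 6. Conclusion

We have determined how far the determinant criterion of [22] can be extended as a fixed differential rank test. For holomorphic models with at least two inputs, $m$ outputs and $p$ parameters, exactly $(m+1)p-1$ rows are needed. A test of this size comes from almost any polynomial family of curves and output weights of the stated degree. It also handles real-analytic models and provides local reparameterizations.

Two questions remain open:

- We have not determined $N_{\mathbb R}$. Reduction modulo a prime does not produce real solutions, and Example 3 shows that positivity can save a row. It would be interesting to know whether $N_{\mathbb R}(n,1,p)=2p-o(p)$ for each $n\ge2$.
- The rows in Eq. (5) have order up to $(m+1)p-2$ and coefficients of high degree. Optimal tests with low order and sparse coefficients, as in Example 2, would be better suited to symbolic software.
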